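# Limits of bias correction for nonlinear output-error systems with noise of unknown colour

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bias-corrected least squares identifies polynomial output-error systems in white Gaussian noise without any stability assumption. We study how far this extends to coloured Gaussian noise. The models have polynomial regressors and an unknown initial state. The inputs are bounded, the regressors are persistently exciting, and the outputs have Gaussian-type empirical tails. The noise spectrum is bounded and is known except for the intensities of $k$ components. In the minimax sense, with the worst case also taken over model structures, the optimal error exponent is $1/2$ for $k=0$, $1/4$ for $k=1$ and $0$ for $k\ge2$. The lower bounds hold for all estimators. They come from systems, quadratic in the output, whose initial state can be chosen to imitate a narrow-band Gaussian process. For bounded outputs, we also show that unknown moving-average noise of fixed order always permits the rate $N^{-1/2}$, whereas unknown ARMA noise of fixed order can rule it out.

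*Key words:* Bias-corrected least squares, nonlinear system identification, coloured noise, minimax lower bounds.

## 1 Introduction

A stable system operating in open loop can be identified without a noise model. Under the usual regularity conditions, output-error and instrumental-variable estimates computed from $N$ samples converge at the rate $N^{-1/2}$ even if the noise is coloured [9,13]. These guarantees need stable predictors, or instruments that are correlated with the regressors. Piga and Tóth [11] gave a different guarantee for polynomial *nonlinear output-error* (NOE) systems. Their bias-corrected estimate is consistent when the noise-free output is bounded and an excitation condition holds, so it also covers chaotic trajectories. In exchange, the noise must be white. They propose a scalar search for its variance and list other noise models as a possible extension.

Related corrections assume a known covariance structure [15,16] or a known error law [3], and a continuous-time version is studied in [6]. For deterministic dynamics in noise, Lalley and Nobel [7] study when the trajectory can be recovered, and McGoff *et al.* [10] prove consistency of maximum likelihood. It is classical that a Gaussian latent signal can make a linear errors-in-variables model unidentifiable [1,12]. This does not apply directly to NOE systems, which have no process noise and only finitely many unknown initial values. Slow rates are also known for Gaussian mixtures with unknown variance [17]. For linear systems, Tsiamis and Pappas [14] show that the sample complexity can be exponential in the order. We know of no earlier result showing that unknown noise colour changes the exponent of $N$ for polynomial NOE systems.

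We show that it does, and we find the worst-case exponents under the assumptions of Section 2. With one unknown noise intensity, bias correction always attains $N^{-1/4}$, and no larger exponent is valid for all models. With two, no positive exponent is valid for all models. Section 3 gives the upper bounds and Section 4 the lower bounds. Section 5 draws the consequences for Box–Jenkins identification.

## 2 Problem description

Consider the single-input single-output system

$$x(t)=\varphi_{\rm o}^\top(t)\theta_{\rm o},\qquad t=1,\dots,N,\tag{1a}$$

$$y(t)=x(t)+e(t),\qquad t\in I_N=\{1-n_{\rm a},\dots,N\},\tag{1b}$$

where $\|\theta_{\rm o}\|\le2$ and

$$\varphi_{\rm o}(t)=\psi\big(x(t-1),\dots,x(t-n_{\rm a}),u(t),\dots,u(t-n_{\rm b})\big).$$

The *model structure* $\mathcal M$ is the known vector $\psi$ of polynomials. We allow arbitrary polynomials, whereas [11] uses monomials. The input is deterministic and known. The initial state $x(1-n_{\rm a}),\dots,x(0)$ is deterministic and unknown. The signals satisfy two conditions:

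**C1** $|u(t)|\le1$, and $|I_N|^{-1}\sum_{t\in I_N}\exp(x^2(t))\le3$.

**C2** $N^{-1}\sum_{t=1}^N\varphi_{\rm o}(t)\varphi_{\rm o}^\top(t)\succeq\kappa I$.

The output condition in C1 holds whenever $|x(t)|\le1$, and it also admits Gaussian-like signals. Unless stated otherwise, $\kappa\in(0,1/40]$ is fixed.

The noise is zero-mean, stationary and Gaussian, with spectrum

$$S(\omega)=S_0(\omega)+\sum_{j=1}^k s_jS_j(\omega).\tag{2}$$

The spectra $S_j$ are known and satisfy $0\le S_j\le1$, while the intensities $s_j\in[0,1]$ are unknown. Unit-variance white noise has spectrum $1$. Thus white noise of unknown variance, as in [11], is the case $k=1$, $S_0=0$, $S_1=1$.

An *experiment* is a choice of input, parameter, initial state, spectra and intensities satisfying these conditions. An estimator may use $u$, $y$ and $S_0,\dots,S_k$. Let $\rho_N(\mathcal M,k)$ be the infimum of the numbers $\rho$ for which some estimator satisfies

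$$\mathbb P\{\|\hat\theta-\theta_{\rm o}\|\le\rho\}\ge3/4$$

in every experiment. Our goal is to determine the best exponent that is valid for all model structures:

$$a_k=\inf_{\mathcal M}\ \liminf_{N\to\infty}\frac{\log(1/\rho_N(\mathcal M,k))}{\log N}.\tag{3}$$

## 3 Bias-corrected estimates for coloured noise

For a symmetric matrix $R$ and a polynomial $f$, define

$$H_Rf=\exp\Big(\tfrac12\sum_{i,j}R_{ij}\partial_i\partial_j\Big)f,$$

where the derivatives act on the output variables. The series is finite and $H_RH_{R'}=H_{R+R'}$. If $R\succeq0$, then $H_Rf(z)=\mathbb E f(z+G)$ with $G\sim\mathcal N(0,R)$. Hence $H_{-R}$ removes the bias caused by noise of covariance $R$.

Let $k\le1$. Write $\mathbf x(t)=(x(t),\dots,x(t-n_{\rm a}))$, and define $\mathbf y(t)$ likewise. Let $R_j$ be the covariance matrix that $S_j$ induces on such a window, with $R_1=0$ if $k=0$. Let $p_\theta$ be the residual polynomial, so that $p_\theta(\mathbf x(t))=x(t)-\varphi_{\rm o}^\top(t)\theta$. Its dependence on the input is not displayed.

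**Algorithm 1** [Bias correction with at most one unknown intensity]

**A1.1** Form the corrected loss $\mathcal V(\theta,s)=N^{-1}\sum_{t=1}^N(H_{-R_0-sR_1}p_\theta^2)(\mathbf y(t))$.

**A1.2** Given a threshold $\lambda$, let $\hat s$ be the smallest $s\in[0,1]$ with $\min_{\|\theta\|\le2}\mathcal V(\theta,s)\le\lambda/\sqrt N$. Set $\hat s=1$ if there is none.

**A1.3** Return a minimizer $\hat\theta$ of $\mathcal V(\theta,\hat s)$ over $\|\theta\|\le2$. ■

The corrected loss is that of adjusted least squares [15], and taking the first root follows an idea of Lindsay [8].

**Property 1** There are constants $\lambda$ and $C$, depending only on $\mathcal M$, such that in every experiment, with probability at least $3/4$,

$$\|\hat\theta-\theta_{\rm o}\|\le\frac{C}{\kappa\sqrt N}\qquad\text{if }k=0,\tag{4}$$

$$\|\hat\theta-\theta_{\rm o}\|\le C\min\Big\{\frac1{\sqrt\kappa\,N^{1/4}},\ \frac1{\kappa\gamma\sqrt N}\Big\}\qquad\text{if }k=1,\tag{5}$$

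where $\gamma$ is the smallest eigenvalue of $R_1$.

*Proof:* See Appendix 7.1. ■

White noise has $\gamma=1$, so an unknown white-noise variance does not affect the rate. A narrow-band disturbance has a very small $\gamma$. The next result shows that, for bounded outputs, long noise correlations are necessary for any loss of rate.

**Property 2** Fix $\mathcal M$ and an integer $m\ge0$. Assume C1, C2 and $|x(t)|\le1$. In place of (2), assume only that $S\le3$ and that the noise covariance vanishes beyond lag $m$. Then there is an estimator with error at most $C/\sqrt N$, with probability at least $3/4$, where $C$ depends only on $\mathcal M$, $m$ and $\kappa$.

*Proof:* See Appendix 7.2. ■

## 4 Lower bounds with unknown noise colour

### 4.1 A system that imitates slow signals

Fix an integer $r\ge1$, and let $q^{-1}$ be the backward shift. Let $d_0,\dots,d_{r-1}$ be the extrapolation weights satisfying $\sum_jd_jp(-1-2j)=p(0)$ for all polynomials $p$ of degree less than $r$. Set

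$$w(t)=(1-q^{-2})^rx(t),\qquad \bar x(t)=\sum_{j=0}^{r-1}d_jx(t-1-2j),\qquad \Pi(t)=u^2(t)u^2(t-2),$$

$$Q(t)=x(t)-w(t)+(1+u(t))\,w(t-2)+\tfrac12(1-u(t))\,w^2(t-2)-u(t-1).$$

The difference $x(t)-w(t)$ contains only past outputs. We can therefore define two model structures:

$$\mathcal M_1:\quad\psi_1=\Pi Q+(1-\Pi)\big[\bar x+(\bar x-\tfrac12)^2\big],\qquad\psi_2=1-\Pi,\tag{6a}$$

$$\mathcal M_2:\quad\psi_1=\Pi Q,\qquad\psi_2=(1-\Pi)\,\bar x.\tag{6b}$$

Both are quadratic in the outputs, have $n_{\rm a}=2r+2$ and $n_{\rm b}=2$, and do not depend on $N$.

Fix $\varepsilon\in(0,1/8)$, and put $\alpha=N^{-1/2-\varepsilon}$ and $T=\lceil(r+2)\log_2N\rceil+2$. Apply the periodic input

$$\big(u(2n-1),u(2n)\big)=\begin{cases}(\alpha^2,-1),&n\equiv1\pmod T,\\(0,1),&\text{otherwise.}\end{cases}\tag{7}$$

Then $\Pi(t)$ equals $1$ at even times and $0$ at odd times. If $\theta_1=1$, the sequence $W_n=w(2n)$ obeys, in both models,

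$$W_n=\begin{cases}W_{n-1}^2-\alpha^2,&n\equiv1\pmod T,\\2W_{n-1},&\text{otherwise.}\end{cases}\tag{8}$$

This recursion reads a sequence of signs from its initial value, at an amplitude too small to detect. The even outputs are the $r$-fold sum of $W$, so the signs can steer them.

**Property 3** Let $N$ be large, and let $\theta_1=1$. Suppose that a sequence $F$ satisfies $|(1-q^{-2})^rF(t)|\le N^{-1/2-2\varepsilon}$ for all even $t\in[0,N]$. Then there is an initial state for which the response of either model to (7) satisfies

$$|x(t)-F(t)|\le N^{-1/2-\varepsilon/2}\qquad\text{for all even }t\in I_N.$$

*Proof:* See Appendix 7.3. ■

### 4.2 One unknown intensity

In $\mathcal M_1$, the odd outputs contain the square of a slow drift. The mean of this square can cancel the offset $\theta_2$, and the drift itself can be mistaken for coloured noise.

**Property 4** For all large $N$,

$$\rho_N(\mathcal M_1,1)\ge N^{-\frac14-\frac1{2r}-5\varepsilon}.\tag{9}$$

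The bound remains valid if the experiments are restricted to $|x(t)|\le1$ and $1\le S\le1+N^{-1/4}$.

*Proof:* See Appendices 7.4 and 7.5. ■

### 4.3 Two unknown intensities

In $\mathcal M_2$, the odd outputs are $\theta_2$ times an extrapolation of the even ones. Changing the sign of $\theta_2$ has the same effect as moving noise power between the frequencies $0$ and $\pi$. Property 3 thus brings the Gaussian ambiguity of [12] into a deterministic system.

**Property 5** For all large $N$,

$$\rho_N(\mathcal M_2,2)\ge N^{-\frac1{2r}-5\varepsilon}.\tag{10}$$

The bound remains valid if the experiments are restricted to $1\le S\le1+N^{-\varepsilon/2}$. It also holds under the further restriction $|x(t)|\le1$, provided that C2 is imposed with $\kappa=1/(40\log N)$.

*Proof:* See Appendices 7.4 and 7.6. ■

By Property 1, that logarithmic weakening of C2 costs only a logarithmic factor when $k\le1$.

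**Property 6** Under C1 and C2,

$$a_0=\tfrac12,\qquad a_1=\tfrac14,\qquad a_k=0\quad\text{for }k\ge2.$$

*Proof:* See Appendix 7.7. ■

**Remark 1** These are minimax statements. The input and the known spectra in the lower bounds depend on $N$, and we claim nothing about the rate along one fixed infinite record. The systems are sensitive to their initial state, which [11] permits but stability-based prediction-error theory excludes.

## 5 Example: Box–Jenkins identification

In the proofs of Properties 4 and 5, the noise is always white noise plus at most one autoregressive process of order $r+1$. It is therefore ARMA, with both orders at most $r+1$. Consequently, (9) and (10) also hold when the noise is an unknown ARMA process of these orders with $1\le S\le1.01$. This noise class does not depend on $N$.

Take $\mathcal M_1$ with $r=3$, a system of order eight, and assume bounded outputs. Unknown moving-average noise of any fixed order permits the accuracy $O(N^{-1/2})$. Unknown ARMA(4,4) noise limits the accuracy to $N^{-5/12-o(1)}$, although its spectrum is within one percent of flat. For $\mathcal M_2$ with $r=10$, under C1, unknown ARMA(11,11) noise limits it to $N^{-1/20-o(1)}$. Table 1 collects the results.

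*Table 1. Worst-case accuracy under C1 and C2.*

| Noise | Model | Accuracy |
|---|---|---|
| Known spectrum, or white with unknown variance | any | $O(N^{-1/2})$ |
| Unknown moving average of fixed order | any, bounded output | $O(N^{-1/2})$ |
| One unknown intensity | any | $O(N^{-1/4})$ |
| One unknown intensity, or unknown ARMA | $\mathcal M_1$, bounded output | at best $N^{-1/4-1/(2r)-o(1)}$ |
| Two unknown intensities, or unknown ARMA | $\mathcal M_2$ | at best $N^{-1/(2r)-o(1)}$ |

## 6 Conclusion

Under C1 and C2, bias correction attains the best exponent that is valid for all polynomial NOE models when at most one noise intensity is unknown. With two unknown intensities, no method has a positive exponent that is valid for all models. Two questions remain open:

- the exponent for $k\ge2$ when the output is bounded and $\kappa$ is constant, where Property 4 shows only that it is at most $1/4$;
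- whether the lower bounds persist when every regressor must be a single monomial.

## 7 Appendix

Constants $c,C>0$ may change from line to line and do not depend on $N$.

### 7.1 *Proof of Property 1*

Write $\mathcal V(\theta,s)=v_\theta^\top\hat M(s)v_\theta$, where $\hat M(s)$ is symmetric and $v_\theta=(1,-\theta^\top)^\top$. Note that $\|v_\theta\|^2\le5$. Let $M(s)=\mathbb E\hat M(s)$ and $\eta=\sup_{s\in[0,1]}\|\hat M(s)-M(s)\|$.

Each entry of $\hat M(s)$ is a polynomial in $s$. Its coefficients have the form $F=N^{-1}\sum_tf(\mathbf y(t))$, where $f$ has bounded degree and bounded coefficients. The Gaussian Poincaré inequality gives

$$\operatorname{Var}F\le\|\operatorname{Cov}e\|\ \mathbb E\|\nabla_eF\|^2\le C/N.\tag{11}$$

Indeed, $\|\operatorname{Cov}e\|\le\sup S$, each noise sample occurs in at most $n_{\rm a}+1$ terms, and C1 bounds every empirical moment of $x$. Thus $\mathbb E\eta^2\le C/N$. Choose $\lambda$ so that $5\eta\le\lambda/\sqrt N$ with probability at least $3/4$, and work on this event.

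Let $s_{\rm o}$ be the true intensity, taken as $0$ if $k=0$. The matrix $M_{\rm o}=M(s_{\rm o})$ is the Gram matrix of $(x(t),\varphi_{\rm o}(t))$. Hence $M_{\rm o}v_{\theta_{\rm o}}=0$ and $v_\theta^\top M_{\rm o}v_\theta\ge\kappa\|\theta-\theta_{\rm o}\|^2$. From $\mathcal V(\hat\theta,\hat s)\le\mathcal V(\theta_{\rm o},\hat s)$ we obtain

$$\kappa\|\hat\theta-\theta_{\rm o}\|\le2\sqrt5\,\|\hat M(\hat s)-M_{\rm o}\|.\tag{12}$$

For $k=0$, this proves (4).

Let $k=1$. Since $\mathcal V(\theta_{\rm o},s_{\rm o})\le5\eta$, we have $\hat s\le s_{\rm o}$. With $G\sim\mathcal N(0,(s_{\rm o}-\hat s)R_1)$,

$$\frac1N\sum_t\mathbb E_G\,p_{\hat\theta}^2(\mathbf x(t)+G)=v_{\hat\theta}^\top M(\hat s)v_{\hat\theta}\le\frac{2\lambda}{\sqrt N}.\tag{13}$$

For polynomials $f$ of bounded degree in a standard Gaussian vector $g$ of fixed dimension, equivalence of norms gives $f^2(0)\le C\,\mathbb Ef^2(g)$. Write $G$ as a linear image of $g$ and apply this to each term of (13). We get $v_{\hat\theta}^\top M_{\rm o}v_{\hat\theta}\le C/\sqrt N$, which is the first bound in (5).

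Finally, $G$ contains an independent component of variance $(s_{\rm o}-\hat s)\gamma$ along the coordinate $x(t)$. This coordinate enters $p_{\hat\theta}$ additively with coefficient one. Hence (13) gives $(s_{\rm o}-\hat s)\gamma\le2\lambda/\sqrt N$. Since $\|M(\hat s)-M_{\rm o}\|\le C(s_{\rm o}-\hat s)$ and $\gamma\le1$, the second bound follows from (12). ■

### 7.2 *Proof of Property 2*

We may assume that $N$ is large. Use output windows of length $\ell=2n_{\rm a}+m+1$. Each window contains $\ell-n_{\rm a}$ consecutive residuals $p_{\theta,i}$. Let $\mathcal R$ be the set of symmetric $\ell\times\ell$ Toeplitz matrices whose entries are bounded by $3$ and vanish beyond lag $m$. It contains the true covariance $R_{\rm o}$.

Let $A[f]$ be the average of $f$ over the noise-free windows, and let $\hat A_R[f]$ be the average of $H_{-R}f$ over the measured windows. For constants $K$ and $\lambda$, choose any $\theta$ and $R$ with $\|\theta\|\le2$, $R\in\mathcal R$ and

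$$|\hat A_R[f]|\le2,\qquad|\hat A_R[p_{\theta,i}f]|\le\lambda/\sqrt N\tag{14}$$

for all $i$ and all input-output monomials $f$ of degree at most $K$. The estimate is $\theta$, or $0$ if no such pair exists.

By the argument for (11), with probability at least $3/4$ we have $\hat A_R=A\circ H_{R_{\rm o}-R}+O(N^{-1/2})$ on all these polynomials, uniformly in $R$ and $\theta$. On this event, $(\theta_{\rm o},R_{\rm o})$ satisfies (14) if $\lambda$ is large enough in terms of $K$. For the chosen pair, put $\Delta=R_{\rm o}-R$ and $\delta=\|\theta-\theta_{\rm o}\|$.

*Step 1: for any $\varepsilon_0>0$, a large enough $K$ forces $\|\Delta\|\le\varepsilon_0$.* Otherwise, compactness yields a probability measure $\mu$ on $[-1,1]^\ell$ and a matrix $\Delta\ne0$ such that $|\int H_\Delta f\,d\mu|\le3$ for every monomial $f$. Summing the exponential generating series gives

$$\Big|e^{z^\top\Delta z/2}\int e^{z^\top x}d\mu(x)\Big|\le3e^{\|z\|_1},\qquad z\in\mathbb C^\ell.$$

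Take a real $v$ with $v^\top\Delta v\ne0$. If $v^\top\Delta v>0$, the inequality fails for large real multiples of $v$. If $v^\top\Delta v<0$, imaginary multiples show that the characteristic function of $v^\top x$ has Gaussian decay. Its law then has an entire density, which contradicts compact support.

*Step 2: a rank bound.* Let $L$ be the Jacobian of the residuals with respect to the outputs in the window. It contains a unit triangular block, so its rank is $\ell-n_{\rm a}$. Thus $L\Delta L^\top=0$ implies $\operatorname{rank}\Delta\le2n_{\rm a}$. But a nonzero $\Delta$ has rank at least $\ell-m=2n_{\rm a}+1$, as its outermost nonzero diagonal shows. By compactness, $\|L\Delta L^\top\|_F\ge c\|\Delta\|$, uniformly over the bounded windows and parameters.

*Step 3: the local estimate.* Take $K$ large enough to cover the polynomials below. Testing one residual against its regressors in (14), and using C2, gives

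$$\delta\le C\|\Delta\|+O(N^{-1/2}).\tag{15}$$

If $\Delta\neq0$, set $g_{ij}=\nabla p_{\theta,i}^\top\Delta\nabla p_{\theta,j}/\|\Delta\|$, a polynomial with bounded coefficients. On a noise-free window each residual is $O(\delta)$, so

$$H_\Delta\sum_{i,j}p_{\theta,i}\,p_{\theta,j}\,g_{ij}=\frac{\|L\Delta L^\top\|_F^2}{\|\Delta\|}+O\big((\delta+\|\Delta\|)^2\big).$$

By (14), the average of the left side is $O(N^{-1/2})$. Step 2 and (15) now give $c\|\Delta\|\le C\|\Delta\|^2+O(N^{-1/2})$, with $c$ and $C$ independent of $K$. Take $\varepsilon_0=c/(2C)$ in Step 1. Then $\|\Delta\|=O(N^{-1/2})$, and (15) completes the proof. ■

### 7.3 *Proof of Property 3*

Here shifts and the difference $\nabla=1-q^{-1}$ act on the index of the sequence concerned. Put $F_n=F(2n)$, $K=\lfloor N/2\rfloor$ and $\beta=N^{-1/2-2\varepsilon}$. Let $f_n=\nabla^rF_n$ for $0\le n\le K$, and $f_n=0$ otherwise. Define the pulse $g_n=2^n$ for $-T<n\le0$, with $g_n=0$ otherwise, and let $g^{(j)}_n=g_{n-jT}$.

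*Step 1: reduction to pulses.* For each $i\in(-T,0]$, solve

$$\sum_{j=0}^{r-1}\mu_{ij}\sum_n n^lg_n^{(j)}=i^l,\qquad l=0,\dots,r-1.$$

The moments of $g$ are bounded and $\sum_ng_n\ge1$. After a binomial expansion, these equations form a triangular system for the sums $\sum_j\mu_{ij}(jT)^l$, which are therefore $O(T^l)$. Inverting a fixed Vandermonde matrix gives $\mu_{ij}=O(1)$.

The unit impulse at $i$ minus $\sum_j\mu_{ij}g^{(j)}$ has $r$ vanishing moments and is supported on $rT$ consecutive points. It is therefore $\nabla^r$ of a sequence of size $O(T^r)$ supported on the same points. Shifting by multiples of $T$ and superposing, we obtain

$$f=\sum_{j\ge0}z_jg^{(j)}+\nabla^rE,\qquad|z_j|\le CT\beta\le\alpha/2,\qquad|E_n|\le CT^{r+1}\beta.$$

*Step 2: reduction to signs.* We use sigma-delta quantization [2], in the form introduced by Güntürk [4]. Let $n_i=B^i$ for $0\le i<r$, and let $h_i=\prod_{l\ne i}n_l/(n_l-n_i)$. These weights extrapolate polynomials of degree less than $r$ from the nodes $n_i$ to $0$. Hence

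$$1-\sum_ih_iq^{-n_i}=(1-q^{-1})^rP(q^{-1})$$

for a polynomial $P$. As $B\to\infty$, $h_0\to1$ and the other weights tend to $0$. Fix an integer $B\ge2$ with $\sum_i|h_i|\le3/2$.

Set $\nu_j=0$ for $j<0$. For $j\ge0$, let $\sigma_j\in\{\pm1\}$ be the sign of $z_j+\sum_ih_i\nu_{j-n_i}$, and put

$$\nu_j=z_j+\sum_ih_i\nu_{j-n_i}-\alpha\sigma_j.$$

Induction gives $|\nu_j|\le\alpha$. Moreover, $z_j-\alpha\sigma_j=(\nabla^rP\nu)_j$. It follows that

$$\sum_{j\ge0}(z_j-\alpha\sigma_j)g^{(j)}=(1-q^{-T})^r\sum_j(P\nu)_jg^{(j)}=\nabla^rE',\qquad|E'_n|\le CT^r\alpha.$$

Thus $Z=F-E-E'$ satisfies $\nabla^rZ_n=\alpha\sum_{j\ge0}\sigma_jg^{(j)}_n$ for $0\le n\le K$.

*Step 3: realization of the signs.* Let $J=\lceil K/T\rceil$ and $v_J=\alpha\sigma_J$. Define backwards

$$v_j=\sigma_j\sqrt{\alpha^2+2^{1-T}v_{j+1}}.$$

Since $2^{2-T}\le N^{-r-2}\le\alpha$, induction shows that the roots are real, that $|v_j|\le2\alpha$, and that $|v_j-\alpha\sigma_j|\le2^{2-T}$.

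The sequence $W=\sum_{j=0}^Jv_jg^{(j)}$ doubles within each pulse, and $W_{jT+1}=2^{1-T}v_{j+1}=W_{jT}^2-\alpha^2$. So $W$ solves (8) exactly for $1\le n\le K$.

Define $X_n=Z_n$ for $-r\le n<0$, and $\nabla^rX_n=W_n$ for $0\le n\le K$. Then $x(2n)=X_n$ is the even part of an exact trajectory, and

$$|X_n-F_n|\le(K+1)^r2^{2-T}+CT^{r+1}\beta+CT^r\alpha\le N^{-1/2-\varepsilon/2}.$$

The odd initial values do not enter the recursion and can be chosen freely. ■

### 7.4 *Tools for the lower bounds*

Let $b=N^{-1/(2r)-3\varepsilon}$. Let $\xi$ be the zero-mean, unit-variance stationary Gaussian process whose spectrum $\Phi$ is proportional to $|1-(1-b)e^{-i\omega}|^{-2r-2}$. On $[-\pi,\pi]$,

$$\Phi(\omega)\asymp\frac{b^{2r+1}}{(b^2+\omega^2)^{r+1}},\qquad\max\Phi=\Phi(0)\asymp\frac1b.\tag{16}$$

We use the known spectra $S_0=1$, $S_1=\Phi/\Phi(0)$ and $S_2(\omega)=S_1(\omega+\pi)$.

**Lemma 1** *Define $\bar\xi$ from $\xi$ as $\bar x$ is defined from $x$. With probability tending to one, for all $t\in I_N$,*

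$$|\xi(t)|\le2\sqrt{\log N},\qquad|(1-q^{-2})^r\xi(t)|+|\bar\xi(t)-\xi(t)|\le N^{-1/2-2\varepsilon}.$$

*If $\mathbb Ef^2(\xi(0))<\infty$, the averages of $f(\xi(t))$ over the even times and over the odd times both converge in probability to $\mathbb Ef(\xi(0))$.*

*Proof:* Both filters annihilate polynomials of degree less than $r$, so their frequency responses are $O(|\omega|^r)$. By (16), their outputs have standard deviation $O(b^r)=O(N^{-1/2-3\varepsilon})$. Gaussian tails and a union bound give the first claim.

The covariances $R_\xi(l)$ are positive, because the impulse response is positive, and they sum to $\Phi(0)$. Expansion in Hermite polynomials gives $|\operatorname{Cov}(f(\xi(0)),f(\xi(l)))|\le R_\xi(l)\operatorname{Var}f(\xi(0))$. The averages therefore have variance $O(1/(Nb))$, which tends to $0$. ■

We also use two standard facts about the total variation (TV) distance.

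**F1** Shifting a Gaussian vector with covariance at least $I/2$ by a vector $d$ changes its law by at most $\|d\|$ in TV. In particular, output errors of size $O(N^{-1/2-\varepsilon/2})$ per sample change the law of the record by $o(1)$.

**F2** Consider two randomly drawn experiments with the same input and known spectra, and with fixed parameters $\theta^0$ and $\theta^1$. Suppose that each satisfies the assumptions with probability $1-o(1)$ and that their data laws are at TV distance $o(1)$. Then $\rho_N\ge\|\theta^0-\theta^1\|/2$ for large $N$.

F2 is Le Cam's argument. For any smaller accuracy $\rho$, the event $\|\hat\theta-\theta^0\|\le\rho$ would have probability at least $3/4-o(1)$ under one law and at most $1/4+o(1)$ under the other.

### 7.5 *Proof of Property 4*

Put $\tau=N^{-1/4-\varepsilon}$, $a^2=\tau/\Phi(0)$ and $\zeta=a\xi$, so that $\zeta$ has spectrum $\tau S_1$. Let $z(t)=\zeta^2(t)-a^2$ at odd times and $z(t)=0$ at even times. Let $e_{\rm w}$ be independent unit white noise. We compare two experiments with input (7).

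- **First experiment.** Take $\theta=(1,0)$ and $s_1=\tau$, and apply Property 3 to $F=1/2$. The ideal output is $1/2$, and the ideal record has the law of $1/2+\zeta+e_{\rm w}$.
- **Second experiment.** Take $\theta=(1,-a^2)$ and $s_1=0$. Draw $\zeta$ and, on the event of Lemma 1, apply Property 3 to $F=1/2+\zeta$. The ideal output is $1/2+\zeta+z$, and the ideal record is $1/2+\zeta+z+e_{\rm w}$.

Give the odd initial outputs their ideal values. By (6a), Property 3 and Lemma 1, with probability $1-o(1)$ every true output is within $O(N^{-1/2-\varepsilon/2})$ of its ideal value. In particular, $x(t)=1/2+o(1)$ uniformly. The Gram matrix in C2 tends to

$$\begin{bmatrix}1/4&1/4\\1/4&1/2\end{bmatrix}\succ\tfrac1{40}I.$$

Since $a^2\asymp N^{-1/4-1/(2r)-4\varepsilon}$, facts F1 and F2 reduce (9) to

$$\mathrm{TV}(\zeta+z+e_{\rm w},\ \zeta+e_{\rm w})\to0.\tag{17}$$

Split $e_{\rm w}=e_1+e_2$ into independent white noises of variance $1/2$, and put $Y=\zeta+e_1$. It suffices to compare $(Y,z+e_2)$ with $(Y,e_2)$.

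Let $\Sigma=\operatorname{Cov}\zeta\preceq\tau I$. Write $\zeta=\mu+\zeta'$, where $\mu=\mathbb E[\zeta\mid Y]$. Then $\zeta'$ is independent of $Y$ and has covariance $\Sigma'\preceq\tau I$, while

$$\operatorname{Cov}\mu=\Sigma(\Sigma+I/2)^{-1}\Sigma\preceq2\tau^2I.$$

Write $z=z_1+z_2$, where both terms vanish at even times and, at odd times,

$$z_1=\mu^2-\mathbb E\mu^2,\qquad z_2=2\mu\zeta'+\zeta'^2-\mathbb E\zeta'^2.$$

The vector $z_1$ is a function of $Y$, and $\mathbb E\|z_1\|^2=O(N\tau^4)\to0$. By F1 we may discard it.

With probability $1-o(1)$ we have $\|\mu\|_\infty\le\tau\log N$. Fix such a value of $Y$. The event $\mathcal E=\{\|\zeta'\|_\infty\le\sqrt\tau\log N\}$ also has probability $1-o(1)$, and on it $\|z_2\|_\infty\le B:=4\tau\log^2N$.

We use the truncated second-moment method [5]. Let $\chi^2$ be the chi-square divergence of the law of $z_2+e_2$, conditioned on $\mathcal E$, from the law of $e_2$. Integrating the product of two Gaussian likelihood ratios shows that $1+\chi^2$ is the mean of $e^{2\langle z_2,\tilde z_2\rangle}$ for two independent conditioned copies. Hence

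$$1+\chi^2\le\mathbb P(\mathcal E)^{-1}\sup_v\ \mathbb E\big[e^{2\langle z_2,v\rangle}\mid Y\big],\tag{18}$$

where $v$ is supported on odd times and $\|v\|_\infty\le B$.

For such a $v$, write $2\langle z_2,v\rangle=g^\top Ag-\operatorname{tr}A+h^\top g$, where $g$ is standard Gaussian and

$$A=2\Sigma'^{1/2}\operatorname{diag}(v)\Sigma'^{1/2},\qquad h=4\Sigma'^{1/2}\operatorname{diag}(v)\mu.$$

We have $\|A\|\le2\tau B\le1/4$ and $\|A\|_F^2+\|h\|^2=O(N\tau^4\log^6N)=o(1)$. The expectation in (18) therefore equals

$$\det(I-2A)^{-1/2}\,e^{-\operatorname{tr}A+\frac12h^\top(I-2A)^{-1}h}\le e^{2\|A\|_F^2+\|h\|^2}=1+o(1).$$

So $\chi^2\to0$ uniformly over the retained values of $Y$. Removing the conditioning costs $o(1)$ in TV, which proves (17). ■

### 7.6 *Proof of Property 5*

Let $a=1/4$, $\delta=bN^{-\varepsilon}$ and $s=\delta a^2\Phi(0)=O(N^{-\varepsilon})$. In both experiments, use the input (7), draw $\xi$ independently of the noise and, on the event of Lemma 1, apply Property 3 to $F=a\xi$. The parameters and noise spectra are

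$$\theta^+=(1,\delta),\quad S^+=1+sS_2;\qquad\qquad\theta^-=(1,-\delta),\quad S^-=1+sS_1.$$

The ideal outputs are

$$x^\pm(t)=\begin{cases}a\xi(t),&t\text{ even},\\\pm\delta a\xi(t),&t\text{ odd}.\end{cases}$$

Give the odd initial outputs these values. By (6b), Property 3 and Lemma 1, with probability $1-o(1)$ every true output is within $O(N^{-1/2-\varepsilon/2})$ of its ideal value.

Both ideal records are zero-mean Gaussian vectors. For two times at lag $l$, the covariance of $x^+$ minus that of $x^-$ is

$$\delta a^2\big(1-(-1)^l\big)R_\xi(l).$$

The noise covariance under $S^+$ minus that under $S^-$ is

$$\delta a^2\big((-1)^l-1\big)R_\xi(l).$$

These differences cancel, so the ideal records have exactly the same law. By F1, the true records are at TV distance $o(1)$.

It remains to check the assumptions. By Lemma 1, the empirical mean of $\exp(x^2(t))$ is at most $\mathbb E\exp(\xi^2(0)/16)+o(1)<3$ with probability $1-o(1)$. The two regressors are supported on even and odd times, respectively, where they equal $a\xi(t)+O(N^{-1/2})$. Their Gram matrix is thus diagonal, with entries $a^2(1/2+o(1))>1/40$ with probability $1-o(1)$. Now F2 gives $\rho_N\ge\delta=N^{-1/(2r)-4\varepsilon}$, which proves (10).

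For the bounded version, take $a=1/(4\sqrt{\log N})$ instead. With probability $1-o(1)$, Lemma 1 gives $|x(t)|\le1$, and the Gram matrix exceeds $I/(40\log N)$. The rest of the argument is unchanged. ■

### 7.7 *Proof of Property 6*

Property 1 gives $a_0\ge1/2$ and $a_1\ge1/4$. The estimate $\hat\theta=0$ gives $a_k\ge0$ for every $k$.

For the model $x(t)=\theta$ in unit white noise, apply F1 and F2 to $\theta=0$ and $\theta=N^{-1/2}/\log N$. This gives $a_0\le1/2$. Properties 4 and 5 give

$$a_1\le\frac14+\frac1{2r}+5\varepsilon,\qquad a_k\le\frac1{2r}+5\varepsilon\quad(k\ge2),$$

where any additional spectra are set to zero. Letting $\varepsilon\to0$ and $r\to\infty$ completes the proof. ■
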